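# Gaussian Scale Mixtures and Brownian Sheets: The Cost of Kernel Regression on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of kernel ridge regression (kriging) to precision $\varepsilon$ on $N$ arbitrary points of $\mathbb R^d$, with noise variances at least $\lambda\in(0,1]$. Suppose that the covariance is a mixture of $M$ isotropic Gaussians with total weight at most one. We give a deterministic algorithm that computes the inverse covariance matrix in sparse factored form, the log-determinant, and a data structure for posterior means and covariances. It uses $N\,(d+M+\log(N/\lambda\varepsilon))^{O(d)}$ real arithmetic operations, whatever the positions of the points and the widths of the Gaussians.

In fixed dimension this yields near-linear time solvers for Matérn kernels of every fixed smoothness and for the kernel of scrambled wavelets. It also covers noise-free interpolation by these kernels and by polyharmonic splines in the unit cube, with a polylogarithmic dependence on the separation of the points. The algorithm rests on a decay estimate for the inverse matrix that is uniform over all designs.

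The Brownian sheet behaves differently. In any fixed dimension $d\ge2$, interpolation by its kernel on subsets of dyadic grids is equivalent, up to polylogarithmic factors, to solving general sparse linear systems.

## 1 Introduction

We ask how fast penalized least-squares regression can be solved in the kernel space of a Gaussian process. The data are $N$ pairs $(x_n,y_n)\in\mathbb R^d\times\mathbb R$. The design is arbitrary: points may cluster at many scales, lie on curves, or coincide. Let $k$ be a covariance function, $\mathcal K$ its kernel space (its reproducing kernel Hilbert space), and $\lambda_1,\dots,\lambda_N$ noise variances, all at least $\lambda\in(0,1]$. The estimate is

$$\hat f=\arg\min_{f\in\mathcal K}\ \sum_{n=1}^N\frac{(y_n-f(x_n))^2}{\lambda_n}+\|f\|_{\mathcal K}^2. \tag{1}$$

Write $K=(k(x_n,x_m))_{n,m}$, $\Lambda=\mathrm{diag}(\lambda_n)$, $A=K+\Lambda$ and $k_x=(k(x_n,x))_n$. The posterior mean, the posterior covariance and the likelihood are obtained from

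$$\hat f(x)=k_x^TA^{-1}y,\qquad \hat k(x,x')=k(x,x')-k_x^TA^{-1}k_{x'},\qquad A^{-1}y,\qquad \log\det A. \tag{2}$$

Throughout, $\varepsilon\in(0,1/2)$ and $\kappa=8N/\lambda$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Costs count exact real operations, including comparisons and elementary functions. Rounding to an integer is used only to locate points in grids and to set parameters.

**Regression with random subspaces.** Maillard and Munos [15] avoid (1) by fitting ordinary least squares on the span of about $\sqrt N$ independent sample paths. Their examples are the Brownian sheet and the scrambled wavelets, the latter having a Sobolev space $H^s$, $s>d/2$, as kernel space. In both examples a point meets few terms of a multiresolution expansion, so the paths can be generated lazily. The least-squares system is dense, however, and their total cost is $O(2^dN^{3/2}\log N+N^{5/2})$.

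**Our motivation.** In both examples, the lazy expansion multiplies a vector by $K$ in near-linear time. Can it also invert $A$, and so solve the uncompressed problem (1)?

Unpreconditioned iterations pay a power of the condition number, which may be of order $N/\lambda$. Low-rank methods pay a power of the effective dimension, which may be of order $N$. For $d\ge2$, the near-linear guarantees we know of that avoid both costs require a quasi-uniform design (see Section 4).

Our starting point is that a Gaussian kernel matrix stays almost positive under an exponential tilt, on every design.

**Lemma 1** *Let $r>0$ and $\theta\in\mathbb R^d$ satisfy $r|\theta|\le(\log\kappa)^{-1/2}$. Then the matrix with entries*
$$e^{-|x_n-x_m|^2/2r^2}\cosh\langle\theta,x_n-x_m\rangle$$
*has no eigenvalue below $-\lambda/2$.*

**Proof:** By rescaling take $r=1$, and assume $\theta\neq0$. For a standard Gaussian vector $Z$ and any $v\in\mathbb R^d$,
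$$e^{-|v|^2/2}\cosh\langle\theta,v\rangle=e^{|\theta|^2/2}\,\mathbb E\big[\cos\langle\theta,Z\rangle\,e^{i\langle Z,v\rangle}\big].$$
The quadratic form at a unit vector $\alpha$ is therefore
$$e^{|\theta|^2/2}\,\mathbb E\Big[\cos\langle\theta,Z\rangle\,\Big|\sum_n\alpha_ne^{i\langle Z,x_n\rangle}\Big|^2\Big]\ \ge\ -e^{1/2}N\,\mathbb P\big(|\langle\theta,Z\rangle|>\pi/2\big).$$
The probability is at most $2e^{-1/|\theta|^2}\le2/\kappa$, so the form is at least $-4N/\kappa=-\lambda/2$. ∎

**Our contribution.** The two examples of [15] give opposite answers to the question.

In Section 2 we derive from Lemma 1 a decay estimate for $A^{-1}$ when $k$ is a mixture of Gaussians of widths at most $\rho$. The decay length is $\rho\sqrt{\log\kappa}$, for every design.

In Section 3 we state the two main results. Theorem 7 computes all of (2), for mixtures of polylogarithmically many Gaussians in fixed dimension, in near-linear time. Matérn kernels, scrambled wavelets and polyharmonic splines follow in Corollary 8. Theorem 9 shows that a near-linear algorithm for Brownian sheet interpolation in the plane would give one for all sparse linear systems with polynomially bounded entries and condition number.

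Section 4 compares these results with earlier work, and Section 5 describes the algorithm. The longer proofs are in the appendices.

## 2 Elements of theory about Gaussian scale mixtures

### 2.1 Scale mixtures

**Definition 2 (Scale mixture)** *A kernel $k$ is a scale mixture if*
$$k(x,x')=\int_{(0,\infty)}e^{-|x-x'|^2/2r^2}\,\mu(dr)$$
*for a nonnegative measure $\mu$ of mass at most one. We call $r$ the width. The mixture has $M$ terms if $\mu$ consists of $M$ atoms.*

By Schoenberg's theorem [20], these are, up to normalization and an additive constant, the continuous radial kernels that are positive definite in every dimension.

**Example (Matérn kernels).** Let $s>d/2$ and $\nu=s-d/2$. The kernel
$$k(x,x')=\frac1{\Gamma(\nu)}\int_0^\infty e^{-|x-x'|^2/4u}\,u^{\nu-1}e^{-u}\,du \tag{3}$$
has Fourier transform proportional to $(1+|\omega|^2)^{-s}$, so its kernel space is $H^s(\mathbb R^d)$. Other length scales are obtained by rescaling the design.

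The following approximations by finite mixtures are standard in spirit (compare [5]).

**Lemma 3** *Let $\delta\in(0,1/2)$.*

*(i) For fixed $\nu$, the kernel (3) is uniformly within $\delta$ of an explicit mixture with $O(\log^2(1/\delta))$ terms.*

*(ii) Let $0<q\le D$. At distances in $\{0\}\cup[q,D]$, any scale mixture is within $\delta$ of a mixture with $O(\log(D/q\delta)\log(1/\delta))$ terms.*

**Proof:** It suffices to obtain an error $O(\delta)$.

(i) Substitute $u=e^v$. On the strip $|\mathrm{Im}\,v|\le\pi/3$, the new integrand is analytic and bounded in modulus by $\exp(\nu\,\mathrm{Re}\,v-e^{\mathrm{Re}\,v}/2)$, uniformly in $x,x'$. The trapezoidal rule with step $h$ thus has error $O(e^{-2\pi^2/3h})$ [22, Theorem 5.1]. Take $1/h$ of order $\log(1/\delta)$, keep the nodes with $|v|=O(\log(1/\delta))$, and normalize the mass.

(ii) Clip the widths to the interval $[q/\sqrt{2\log(1/\delta)},\,D/\sqrt\delta]$. This changes $k$ by at most $\delta$ at the distances considered. Put $t=r^{-2}$ and cut its range into intervals $[c,2c]$. The function $t\mapsto e^{-t|x-x'|^2/2}$ is bounded by one on the complex disc of centre and radius $3c/2$. On $[c,2c]$ it is therefore within $\frac32 9^{-p}$ of a polynomial of degree less than $2p$. On each interval, replace the measure by its $p$-point Gauss rule, with $p$ of order $\log(1/\delta)$. ∎

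### 2.2 Decay of the inverse

**Theorem 4** *Let $k$ be a scale mixture whose widths are at most $\rho$. For every design and every diagonal $\Lambda\succeq\lambda I$,*
$$|(A^{-1})_{nm}|\le\frac2\lambda\exp\Big(-\frac{|x_n-x_m|}{\rho\sqrt{\log\kappa}}\Big).$$

**Proof:** We use the conjugation argument of Combes and Thomas [8]. Let $|\theta|=1/(\rho\sqrt{\log\kappa})$ and $E=\mathrm{diag}(e^{\langle\theta,x_n\rangle})$. The symmetric part of $EAE^{-1}$ is $\Lambda$ plus the $\mu$-integral of the matrices of Lemma 1. It is therefore at least $(\lambda/2)I$, which gives $\|EA^{-1}E^{-1}\|\le2/\lambda$. The $(n,m)$ entry of this matrix is $e^{\langle\theta,x_n-x_m\rangle}(A^{-1})_{nm}$. Choose $\theta$ in the direction of $x_n-x_m$. ∎

When the widths are unrestricted, distant entries of $A^{-1}$ need not be small, but they form blocks of low numerical rank. The algorithm does not use this consequence, which we record for comparison with [2].

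**Corollary 5** *Let $k$ be any scale mixture, $Q$ an axis-parallel cube, and $2Q$ the concentric cube of twice the side. Put $\ell=\log(8dN^2/\lambda^2\varepsilon)$. The block of $A^{-1}$ with columns in $Q$ and rows outside $2Q$ is within $\varepsilon$, in operator norm, of a matrix of rank at most $(25\ell^2)^d$.*

**Proof:** Let $a$ be the side of $Q$. Write $A=A_f+K_c$, where $A_f$ contains $\Lambda$ and the widths up to $\rho=a/(2\ell^{3/2})$. Let $1_Q$ denote the coordinate projection on the points in $Q$. By Theorem 4, $A_f^{-1}1_Q$ is within $2Ne^{-\ell}/\lambda$ of $1_{2Q}A_f^{-1}1_Q$. Since $A^{-1}=(I-A^{-1}K_c)A_f^{-1}$, the block is within $4N^2e^{-\ell}/\lambda^2$ of
$$-(I-1_{2Q})\,A^{-1}\,(K_c1_{2Q})\,A_f^{-1}1_Q.$$

It remains to approximate $K_c1_{2Q}$. Centre $Q$ at the origin and write each Gaussian of width $r>\rho$ as $\mathbb Ee^{i\langle Z,x-x'\rangle/r}$. Discard the event $|Z|_\infty>\sqrt{2\ell}$, whose probability is at most $2de^{-\ell}$. Off this event, $|Z_ix'_i/r|\le3\ell^2$ for $x'\in2Q$. Each factor $e^{-iZ_ix_i'/r}$ is then within $e^{-\ell}$ of its Taylor polynomial with $\lceil9e\ell^2\rceil\le25\ell^2$ terms.

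So $K_c1_{2Q}$ is entrywise within $4de^{-\ell}$ of a matrix of rank at most $(25\ell^2)^d$. The total error is at most $8dN^2e^{-\ell}/\lambda^2=\varepsilon$. ∎

### 2.3 Lazy expansion of a Gaussian

We expand each Gaussian in local features by discretizing a process convolution [11].

**Lemma 6** *Let $\delta\in(0,1)$, $b^2=2\log(20d/\delta)$ and $w,r>0$. For each centre $z\in(r/b)\mathbb Z^d$ put*
$$\varphi_z(x)=\sqrt w\,\big(b\sqrt{\pi/2}\big)^{-d/2}e^{-|x-z|^2/r^2}\,\mathbb 1\{|x-z|_\infty\le br\}.$$
*Then, for all $x,x'\in\mathbb R^d$,*
$$\Big|\sum_z\varphi_z(x)\varphi_z(x')-we^{-|x-x'|^2/2r^2}\Big|\le w\delta.$$

**Proof:** Take $w=r=1$, and first omit the indicator. We have
$$|x-z|^2+|x'-z|^2=\tfrac12|x-x'|^2+2\big|z-\tfrac{x+x'}2\big|^2.$$
By Poisson summation, for every real $u$,
$$\Big|\big(b\sqrt{\pi/2}\big)^{-1}\sum_{t\in u+\mathbb Z/b}e^{-2t^2}-1\Big|\le2\sum_{m\ge1}e^{-\pi^2b^2m^2/2}\le3e^{-4b^2}.$$
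The untruncated features thus give an error at most $6de^{-4b^2}$, and their squares sum to at most 2 at each point.

In the normalized one-dimensional sum, the terms with $|t|>b$ contribute at most $e^{-b^2}(1+b\sqrt\pi)/(b\sqrt{\pi/2})\le3e^{-b^2}$. The indicator therefore removes a vector of squared norm at most $6de^{-b^2}$. By the Cauchy–Schwarz inequality, the total error is at most $13de^{-b^2/2}\le\delta$. ∎

## 3 Back to regression

### 3.1 Near-linear time for scale mixtures

**Theorem 7** *There is an absolute constant $C$ with the following property. Let $k$ be a given scale mixture with $M$ terms, let $x_1,\dots,x_N\in\mathbb R^d$ and $y\in\mathbb R^N$ be arbitrary, and let $\Lambda\succeq\lambda I$ be diagonal. Put $L=d+M+\log(\kappa/\varepsilon)$. A deterministic algorithm computes the following in $NL^{Cd}$ operations.*

*(a) A representation of a symmetric matrix $X$ with $\|X-A^{-1}\|\le\varepsilon$. A product of $X$ with a vector then costs $NL^{Cd}$, and an entry of $X$ costs $L^{Cd}$.*

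*(b) The number $\log\det A$, to within $\varepsilon$.*

*(c) A data structure that, for any $x,x'\in\mathbb R^d$, returns $\hat f(x)$ to within $\varepsilon|y|$ and $\hat k(x,x')$ to within $\varepsilon$, in $L^{Cd}$ operations.*

The algorithm and its cost are given in Section 5, and the proof is completed in Appendix A.

### 3.2 Sobolev kernels

Theorem 7 also applies, indirectly, to two families that are not scale mixtures.

**Scrambled wavelets.** Take a compactly supported orthonormal wavelet basis of $L_2(\mathbb R^d)$ with more than $s$ continuous derivatives. Let $(\phi_i)$ consist of the integer translates of the scaling function and of the wavelets of levels $j\ge0$ multiplied by $2^{-js}$. The scrambled wavelets of [15] are the process $\sum_i\xi_i\phi_i$ with independent standard normal $\xi_i$. Their kernel is $\sum_i\phi_i(x)\phi_i(x')$.

**Polyharmonic splines.** Here the kernel is $\pm|x-x'|^{2\nu}$, multiplied by $\log|x-x'|$ when $\nu$ is an integer, with the sign that makes it conditionally positive definite. Let $\Pi$ project $\mathbb R^N$ orthogonally onto the vectors $\alpha$ with $\sum_n\alpha_np(x_n)=0$ for all polynomials $p$ of degree at most $\nu$. The kernel coefficients of the interpolant solve
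$$\Pi\alpha=\alpha,\qquad\Pi K\alpha=\Pi y. \tag{4}$$
For $d=2$ and $\nu=1$ this is the thin-plate spline. For $\nu<1$ it is ordinary kriging with a fractional Brownian motion.

**Corollary 8** *Fix $d$, $s=\nu+d/2>d/2$ and the wavelet basis. The polylogarithms below may depend on these choices.*

*(i) For the Matérn kernel, all parts of Theorem 7 hold with $\mathrm{polylog}(N/\lambda\varepsilon)$ in place of $L^{Cd}$.*

*(ii) For scrambled wavelets and $\Lambda=\lambda I$, the vector $A^{-1}y$ can be computed to within $\varepsilon|y|$ in $N\,\mathrm{polylog}(N/\lambda\varepsilon)$ operations.*

*(iii) If the points are at mutual distances at least $q\in(0,1]$, then (i) and (ii) hold for $\Lambda=0$, with $q$ in place of $\lambda$.*

*(iv) If these points also lie in $[0,1]^d$, then (4) can be solved to within $\varepsilon|y|$ in $N\,\mathrm{polylog}(N/q\varepsilon)$ operations.*

*(v) Let $k$ be any scale mixture, and suppose that the nonzero distances in the design lie in $[q,D]$. Given the finite mixtures of Lemma 3(ii), parts (a) and (b) of Theorem 7 hold with $\mathrm{polylog}(ND/q\lambda\varepsilon)$ in place of $L^{Cd}$.*

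**Proof:** (i) and (v). Replacing $k$ by a mixture that is within $\delta$ of it changes $A$ by at most $N\delta$. Both matrices are at least $\lambda I$. Hence each output changes by at most $\mathrm{poly}(\kappa)\,\delta$, times $|y|$ for the mean. Apply Lemma 3 and Theorem 7 with $\delta=\varepsilon/\mathrm{poly}(\kappa)$.

(ii) The map $(c_i)\mapsto\sum_ic_i\phi_i$ is an isomorphism from $\ell_2$ onto $H^s(\mathbb R^d)$ [16]. For any kernel, $\alpha^TK\alpha$ is the squared norm of the functional $f\mapsto\sum_n\alpha_nf(x_n)$ on $\mathcal K$. The wavelet and Matérn matrices are therefore comparable as quadratic forms, with constants independent of the design.

Stopping the wavelet expansion at level $H$ changes each entry by $O(2^{-2\nu H})$. Take $H=O(\log(\kappa/\varepsilon))$, and let $A'$ be the resulting matrix. Each point meets $O(H)$ wavelets, so $A'$ is applied in $O(NH)$ operations once these are listed.

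Let $X$ be the Matérn inverse from (i), at precision $1/(2N+2)$. The eigenvalues of $XA'$ lie between two positive constants. For a suitable constant $c$, the iteration $\alpha\leftarrow\alpha+cX(y-A'\alpha)$ reduces the $A'$-norm of the error by a constant factor, so $O(\log(\kappa/\varepsilon))$ steps suffice.

(iii) In (3), each $u\le q^2/(4\log2N)$ gives a matrix with unit diagonal and other entries at most $1/2N$. Such a matrix is at least $I/2$. Hence $K\succeq\sigma I$ with $\sigma=c_\nu(q^2/\log2N)^\nu$, and by comparison the same holds for wavelets with another constant. Replacing $\Lambda=0$ by $\lambda I$ changes each output by at most $\mathrm{poly}(N/\sigma)\,\lambda$, so we may take $\lambda=\varepsilon/\mathrm{poly}(N/\sigma)$.

(iv) Let $\alpha=\Pi\alpha$ and $\hat\alpha(\omega)=\sum_n\alpha_ne^{i\langle\omega,x_n\rangle}$. There is a constant $c>0$ with
$$\alpha^TK\alpha=c\int|\hat\alpha(\omega)|^2|\omega|^{-2s}\,d\omega$$
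[23, Chapter 8]. Taylor's formula gives $|\hat\alpha(\omega)|^2=O\big(N|\alpha|^2\min(1,|\omega|^{2\lfloor\nu\rfloor+2})\big)$.

For $a\in(0,1]$, define $K_a$ on all of $\mathbb R^N$ by replacing $|\omega|^{-2s}$ with $(a+|\omega|^2)^{-s}$. Up to a constant, $K_a$ is $a^{-\nu}$ times the Matérn matrix of the points $\sqrt a\,x_n$. Put $\tau=(\lfloor\nu\rfloor+1-\nu)/2$. The difference between the two densities is at most $|\omega|^{-2s}(sa/|\omega|^2)^\tau$. Integrating,
$$\|\Pi(K-K_a)\Pi\|=O(Na^\tau).$$
Moreover $\Pi K\Pi\succeq\Pi K_a\Pi$ and $K_a\succeq K_1\succeq c'\sigma I$. So with $a=1/\mathrm{poly}(N/q\varepsilon)$ we may replace $K$ by $K_a$ in (4).

The solution is then $Zy-ZP(P^TZP)^{-1}P^TZy$, where $Z=K_a^{-1}$ and the $O(1)$ columns of $P$ are an orthonormal basis of $\ker\Pi$. The norms of $Z$ and $(P^TZP)^{-1}$ are at most $\mathrm{poly}(N/q\varepsilon)$. It therefore suffices to approximate $Z$ by (iii) at inverse polynomial precision. ∎

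### 3.3 Brownian sheets

The Brownian sheet has kernel $k(x,x')=\prod_{i\le d}\min(x_i,x_i')$ on $[0,1]^d$. We compare two problems, with $a\ge1$.

- **Sheet interpolation.** The input is $N$ distinct points of $\{h,2h,\dots,1\}^d$, where $h=2^{-H}$, and a vector $y$. The output is $K^{-1}y$, to within $\varepsilon|y|$. The problem *has exponent $a$* if it can be solved in $N^a\,\mathrm{polylog}(N/h\varepsilon)$ operations.
- **Sparse systems.** The input is an invertible integer matrix $B$ with $m$ nonzero entries, a bound $\gamma\ge\max(2,\|B\|,\|B^{-1}\|)$, and a vector $c$. The output is $B^{-1}c$, to within $\varepsilon|c|$. The problem *has exponent $a$* if it can be solved in $m^a\,\mathrm{polylog}(m\gamma/\varepsilon)$ operations.

**Theorem 9** *Fix $d\ge2$ and $a\ge1$. Sheet interpolation in dimension $d$ has exponent $a$ if and only if sparse systems have exponent $a$.*

The proof, in Appendix B, draws the sparsity pattern of $B$ in the plane, with a pair of nearby points for each nonzero entry.

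## 4 Discussion

**Limits of the results.** Theorem 9 is a reduction and gives no unconditional lower bound. We know of no near-linear algorithm for sparse systems (see [17] for progress on their cost). Exponent 1 would in particular solve dense $n\times n$ systems, with polynomially bounded entries and condition number, in $n^2\,\mathrm{polylog}(n/\varepsilon)$ operations.

Theorem 9 also shows why isotropy matters in Theorem 7. In logarithmic coordinates and after a diagonal scaling, the sheet kernel is $e^{-|u-u'|_1/2}$. By Lemma 3(i) in each coordinate, this is within $\delta$ of a mixture of $\mathrm{polylog}(1/\delta)$ axis-parallel *anisotropic* Gaussians. Extending Theorem 7(a) to such mixtures in the plane would therefore give sparse systems exponent 1.

If $M$ and $\log(1/\lambda\varepsilon)$ are polylogarithmic in $N$, the cost in Theorem 7 remains $N^{1+o(1)}$ for $d=o(\log N/\log\log N)$. For $d=\omega(\log N)$, high-precision Gaussian kernel ridge regression requires almost quadratic time under the Strong Exponential Time Hypothesis [3].

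**Links with screening and hierarchical matrices.** Theorem 4 is a design-free form of the screening effect in kriging [21]. General bounds for inverses of banded matrices [9] give a decay length that grows like the square root of the condition number. In Theorem 4 it grows only like $\sqrt{\log(N/\lambda)}$.

Angleitner, Faustmann and Melenk [2] prove that inverses of interpolation matrices have hierarchical low-rank approximations, for kernels associated with differential operators of integer order. Theirs is an existence theorem. Corollary 5 gives such rank bounds for all scale mixtures with noise, and Theorem 7 supplies an algorithm with a proved cost.

**Related works.** The closest algorithmic results are those of Schäfer, Sullivan and Owhadi [19] and of Schäfer, Katzfuss and Owhadi [18]. They factor, in near-linear time, the matrices of Green's functions of elliptic operators of integer order, on designs whose fill distance is comparable to their separation. They allow rough coefficients, and their logarithmic exponents are much smaller than ours. Corollary 8 needs neither quasi-uniformity nor integer order.

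In dimension one, exact linear-time methods exist for half-integer Matérn kernels [6], and the hierarchical solver of [1] is most effective there. Fourier methods [10, 13] accept scattered points in higher dimension, but rely on iterations whose number depends on the conditioning. Domain decomposition for radial kernels [4, 24] is fast in experiments. We know of no near-linear bound for it on arbitrary designs.

Eliminating one scale at a time is the principle of multiscale Kalman filters [7] and of multiresolution approximations [12], where locality is built into the model. Here Theorem 4 provides locality for the given kernel. Showing that a structured family is complete for sparse systems follows Kyng and Zhang [14], and so does the use of binary expansions in Appendix B.

## 5 Efficient implementation by lazy elimination of scales

We now describe the algorithm of Theorem 7(a). Put $\delta=\varepsilon\kappa^{-7M-1}$, and let $b$ be as in Lemma 6.

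**Levels.** Round each width up to a power of 4, and let $\rho_1<\dots<\rho_J$ be the values obtained, so that $J\le M$. Level $j$ consists of the Gaussians with width in $(\rho_j/4,\rho_j]$. Expand each of them by Lemma 6, and retain only the features that are nonzero at some design point. Let $\Phi_j$ be the matrix whose columns are the values of the retained level-$j$ features on the design.

**Recursion.** We add the levels from fine to coarse by the Woodbury formula, and invert its inner matrix locally. Start from $X_0=\Lambda^{-1}$. For $j=1,\dots,J$:

1. Compute $U_j=X_{j-1}\Phi_j=\Lambda^{-1}\Phi_j-\sum_{i<j}U_i\big(Y_i(U_i^T\Phi_j)\big)$.
2. Compute $G_j=I+\Phi_j^TU_j$.
3. For each retained feature $g$ of level $j$, let $W(g)$ be the set of retained level-$j$ features whose centres are within sup-distance $3b^3\rho_j$ of the centre of $g$. Solve $(G_j)_{W(g),W(g)}\,v=e_g$ and extend $v$ by zero. These vectors are the columns of a matrix $Y_j'$. Put $Y_j=(Y_j'+Y_j'^T)/2$.
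4. Define $X_j=X_{j-1}-U_jY_jU_j^T$, storing only the factors.

The output is
$$X=X_J=\Lambda^{-1}-\sum_{j\le J}U_jY_jU_j^T. \tag{5}$$
Appendix A shows that the local systems are positive definite and that $\|X-A^{-1}\|\le\varepsilon$.

**Cost.** Every row or column index has a position, namely a design point or a centre. Say that a matrix has *range* $t$ if its entries vanish between positions at sup-distance greater than $t$. Ranges add under products.

The matrix $\Phi_j$ has range $b\rho_j$, and $Y_j$ has range $3b^3\rho_j$. By induction, $U_j$ has range $4b^3\rho_j$, because for $i<j$,
$$(4+3+4)\,b^3\rho_i+b\rho_j\le\tfrac{11}4b^3\rho_j+b\rho_j\le4b^3\rho_j.$$
Thus every product formed in steps 1 and 2 has columns indexed by level-$j$ features and range at most $5b^3\rho_j$.

The grids of level $j$ have mesh greater than $\rho_j/4b$. A cube of side $10b^3\rho_j$ therefore contains at most
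$$S=M(40b^4+1)^d$$
centres of level $j$, however many design points it contains. Consequently each row of these products, and of $\Phi_j$ and $Y_j$, has at most $S$ nonzero entries. Each window has at most $S$ elements, and each level retains at most $NS$ features.

In each sparse product, the left factor has at most $NS^2$ nonzero entries and the right factor has at most $S$ per row. So each product costs $O(NS^3)$. The local systems of one level cost $O(NS^4)$ in total.

Indices are kept in balanced search trees, which adds a factor $O(d\log(MNS))$. Since $b^2=O(L^2)$, the total cost is $NL^{O(d)}$. By (5), a product with $X$ costs $NL^{O(d)}$ and an entry of $X$ costs $L^{O(d)}$.

## 6 Conclusion and future works

In fixed dimension, the uncompressed regression problem (1) can be solved in near-linear time on every design, for Matérn kernels and for scrambled wavelets with constant noise variance. The dependence on the noise level and on the precision is polylogarithmic. The Brownian sheet has an equally sparse expansion up to logarithmic factors, yet its interpolation problem is as hard as general sparse linear systems.

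The logarithmic exponents of our algorithm are large, and we have analysed it only in exact arithmetic. We make no claim about its practical speed. Smaller windows and a rounding error analysis are natural next steps. We also leave open the cost for oscillating radial kernels, which are not scale mixtures, and the noise level at which the Brownian sheet becomes hard.

## A Proof of Theorem 7

**Accuracy of the inverse.** Let $A_j$ be $\Lambda$ plus the exact kernel matrix of levels $1,\dots,j$, and put $\tilde A_j=\Lambda+\sum_{i\le j}\Phi_i\Phi_i^T$. Both matrices are at least $\lambda I$. Lemma 6 gives
$$\|\Phi_j\|^2\le2N,\qquad\|\tilde A_j^{-1}-A_j^{-1}\|\le N\delta/\lambda^2. \tag{6}$$
Let $\eta_j=\|X_j-\tilde A_j^{-1}\|$, so that $\eta_0=0$. We prove by induction that
$$\eta_j+\delta\le\kappa^{7j}\delta. \tag{7}$$

Assume (7) for $j-1$, and abbreviate $\eta=\eta_{j-1}$, $\Phi=\Phi_j$, $G=G_j$ and $X_*=\tilde A_{j-1}^{-1}$. The choice of $\delta$ gives $\eta\le1/\kappa$, hence $\|X_{j-1}\|\le2/\lambda$.

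Put $G_*=I+\Phi^TX_*\Phi\succeq I$. The Woodbury formula gives
$$\tilde A_j^{-1}=X_*-X_*\Phi G_*^{-1}\Phi^TX_*,\qquad G_*^{-1}=I-\Phi^T\tilde A_j^{-1}\Phi. \tag{8}$$
We have $\|G-G_*\|\le2N\eta\le1/4$ and $\|G\|\le\kappa$. In particular every principal submatrix of $G$ is at least $I/2$, so step 3 is well defined.

The second identity in (8) transfers Theorem 4 to $G_*^{-1}$. Let $T$ be $A_j^{-1}$ with the entries at sup-distance greater than $b^3\rho_j$ set to zero. All widths in $A_j$ are at most $\rho_j$, and $b^2\ge\log(1/\delta)\ge\log\kappa$. By Theorem 4, the deleted entries are at most $2e^{-b^2}/\lambda\le2\delta/\lambda$ in absolute value. With (6), we get $\|T-\tilde A_j^{-1}\|\le3N\delta/\lambda^2$.

The matrix $V=I-\Phi^TT\Phi$ therefore has range $3b^3\rho_j$ and satisfies
$$\|V-G_*^{-1}\|\le6N^2\delta/\lambda^2\le\kappa^2\delta.$$

Both $Ve_g$ and $Y_j'e_g$ are supported in $W=W(g)$, and
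$$G_{W,W}\,(Y'_je_g-Ve_g)_W=(e_g-GVe_g)_W.$$
Summing squares over $g$ gives, in Frobenius norm, $\|Y_j'-V\|_F\le2\|GV-I\|_F$. Now
$$GV-I=G(V-G_*^{-1})+(G-G_*)G_*^{-1}.$$
Each of the two terms contains a factor $\Phi$ and so has rank at most $N$. It follows that
$$\|Y_j'-G_*^{-1}\|\le2\sqrt N(\kappa^3\delta+\kappa\eta)+\kappa^2\delta\le\kappa^4(\delta+\eta).$$
The same bound holds for $Y_j$, since $G_*^{-1}$ is symmetric.

Comparing step 4 with the first identity in (8),
$$\eta_j\le\eta+\frac{8N}{\lambda^2}\,\kappa^4(\delta+\eta)+\frac{6N}\lambda\,\eta\le\kappa^6(\delta+\eta).$$
This proves (7). Finally $\|X-A^{-1}\|\le\kappa^{7J}\delta+\kappa^2\delta\le\varepsilon$, which with Section 5 proves part (a).

**The determinant.** Let $R=2^n\lambda$, where $n$ is the least integer with $R\ge4N/\varepsilon$. Then
$$\log\det A=\log\det(A+RI)-\int_0^R\mathrm{tr}\,(A+tI)^{-1}\,dt.$$
The first term exceeds $\sum_m\log(\lambda_m+R)$ by at most $\mathrm{tr}\,K/R\le\varepsilon/4$.

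Cut $[0,R]$ at $\lambda,2\lambda,4\lambda,\dots$. Consider a piece of half-length $\ell$ and an eigenvalue $a\ge\lambda$ of $A$. The pole of $t\mapsto1/(a+t)$ is at distance at least $3\ell$ from the midpoint of the piece. Its Taylor polynomial of degree $p$ thus has error at most $3^{-p-1}/2\ell$ on the piece.

The Clenshaw–Curtis rule with $p+1$ nodes is exact in degree $p$ and has positive weights, so it integrates this function with error at most $3^{-p}$. Choose $p=O(L)$ with $N(n+1)3^{-p}\le\varepsilon/4$.

At each of the $O(L^2)$ nodes $t$, apply part (a) with noise matrix $\Lambda+tI$ and precision $\varepsilon/4NR$, and sum the diagonal entries. The weights add up to $R$, so these approximations contribute at most $\varepsilon/4$. This proves part (b).

**Predictions.** Let $\varphi_j(x)$ be the vector of values at $x$ of the retained level-$j$ features. It has at most $S$ nonzero entries. Put $\tilde k_x=\sum_j\Phi_j\varphi_j(x)$. The features that were not retained vanish on the design, so Lemma 6 gives $|\tilde k_x-k_x|\le\sqrt N\delta$.

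Replacing $k_x$ and $A^{-1}$ by $\tilde k_x$ and $X$ in (2) changes $\hat f(x)$ by at most $\kappa\varepsilon|y|$ and $\hat k(x,x')$ by at most $\kappa\varepsilon$. We therefore run part (a) at precision $\varepsilon/\kappa$.

For the mean, store the vectors $\Phi_j^TXy$. A query reads at most $JS$ of their entries.

For the covariance, store $T_{ij}=\Phi_i^TU_j$ for $i\le j$. These matrices have range $5b^3\rho_j$, hence at most $S$ nonzero entries per row, and they are computed as in Section 5. For $i\le i'$ we have $X=X_{i'-1}-\sum_{j\ge i'}U_jY_jU_j^T$, and so
$$\Phi_i^TX\Phi_{i'}=T_{ii'}-\sum_{j\ge i'}T_{ij}Y_jT_{i'j}^T.$$
Any entry of this matrix costs $O(JS^2)$ look-ups, and $\tilde k_x^TX\tilde k_{x'}$ involves at most $(JS)^2$ such entries. This proves part (c). ∎

## B Proof of Theorem 9

The inverse of the matrix $(\min(i,j))_{i,j}$ is tridiagonal with norm at most 4. Taking tensor products and principal submatrices, every sheet matrix on the grid of mesh $h$ satisfies
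$$K\succeq(h/4)^dI. \tag{9}$$

**From a sparse solver to a sheet solver.** Let $\Delta(t)=\max(0,\min(t,1-t))$. For grid values $t,t'$, the Schauder expansion of Brownian motion reads
$$\min(t,t')=tt'+\sum_{j=0}^{H-1}\sum_{l=0}^{2^j-1}2^{-j}\Delta(2^jt-l)\Delta(2^jt'-l).$$
Taking products over coordinates and deleting zero columns gives $K=\Phi D\Phi^T$, where $D$ is diagonal and $\Phi$ has at most $(H+1)^d$ nonzero entries per row. The entries of $\Phi$ and $D$ are multiples of $h^d$ in $[0,1]$.

The equation $K\alpha=y$ is then equivalent to the square system
$$\Phi D\beta=y,\qquad\Phi^T\alpha-\beta=0.$$
It has at most $3N(H+1)^d$ nonzero entries, and they become integers after multiplication by $h^{-2d}$. For a general right-hand side $(y,y')$, elimination gives $K\alpha=y+\Phi Dy'$. By (9), the matrix of the system and its inverse have norms at most $\mathrm{poly}(N/h)$. This proves one implication.

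**Reduction to entries $\pm1$.** For the converse it suffices to treat $d=2$, since further coordinates can be set to 1.

Let $T=\lfloor\log_2\gamma\rfloor$. For each unknown $z_j=z_{j,0}$ and each $0\le t<T$, add unknowns $z'_{j,t}$ and $z_{j,t+1}$, with the equations
$$z'_{j,t}-z_{j,t}=0,\qquad z_{j,t+1}-z_{j,t}-z'_{j,t}=0.$$
These force $z_{j,t}=2^tz_j$. Rewrite each term $B_{ij}z_j$ using the binary digits of $|B_{ij}|$. The new system is square and has $O(m\log\gamma)$ nonzero entries, all equal to $\pm1$.

For any right-hand side of norm at most one, the added equations give $|z_{j,t}-2^tz_j|\le2\gamma$. The remaining equations then bound $|Bz|$, and hence all the unknowns, by $\mathrm{poly}(m\gamma)$. So the new matrix is invertible, with an inverse of polynomial norm.

After renaming, we may assume that $B\in\{0,\pm1\}^{n\times n}$ has $m\ge n$ nonzero entries, that $\|B^{-1}\|\le\gamma$, and that $|c|=1$. Put $z^*=B^{-1}c$.

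**The design.** Let $\eta$ be the largest power of 2 not exceeding $(\varepsilon/(148\gamma^2m^3))^2$. Put $h=\eta^2$, and $a_j=\frac12+j\eta$ for $0\le j\le n$. Note that $(n+1)\eta\le1/2$ and $nh\le\eta/2$.

Let $m_i$ be the number of nonzero entries in row $i$. If $B_{ij}$ is the $r$-th of them, put
$$I_{ij}=[l_{ij},\,l_{ij}+h],\qquad l_{ij}=a_i+(r-1)h.$$
A *site* is a pair $(i,j)$ with $1\le i\le n$ and either $B_{ij}\ne0$ or $j=0$. Each site carries two points $p,p'$ with the following data.

| Site | $p$ | $p'$ | Value at $p$ | Value at $p'$ |
|---|---|---|---|---|
| $B_{ij}=1$ | $(a_j+h,\ l_{ij})$ | $(a_j,\ l_{ij}+h)$ | $0$ | $0$ |
| $B_{ij}=-1$ | $(a_j,\ l_{ij})$ | $(a_j+h,\ l_{ij}+h)$ | $0$ | $0$ |
| $j=0$ | $(\frac12,\ a_i)$ | $(\frac12,\ a_i+m_ih)$ | $0$ | $\sqrt h\,c_i$ |

The points of site $(i,j)$ lie in $[a_j,a_j+\eta/2]\times[a_i,a_i+\eta/2]$. We obtain $N=2(m+n)$ distinct points of the grid of mesh $h$, and a data vector $y$ with $|y|\le1$.

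Let $\alpha=K^{-1}y$ and $f=\sum_p\alpha_pk(p,\cdot)$. Then $f$ is the interpolant of least norm in the Cameron–Martin space. This space consists of the functions that vanish on the two axes and have $\|f\|_{\mathcal K}=\|\partial_1\partial_2f\|_{L_2}<\infty$.

**A bound on $\|f\|_{\mathcal K}$ independent of $\eta$.** We exhibit one interpolant. Define $u$ and $v$ on $[0,1]$ by $u(0)=v(0)=0$ and
$$u'=h^{-1/2}\sum_{j\ge1}z_j^*\,\mathbb 1_{[a_j,a_j+h]},\qquad v'=h^{-1/2}\sum_{B_{ij}\ne0}B_{ij}z_j^*\,\mathbb 1_{I_{ij}}.$$
Put
$$f_0(t_1,t_2)=u(t_1)\min(2t_2,1)+\min(2t_1,1)\,v(t_2).$$
Then $\|f_0\|_{\mathcal K}\le3\gamma\sqrt m$ and $\sup|f_0|\le2m\gamma\sqrt h$. On $[\frac12,1]^2$ we have $f_0=u(t_1)+v(t_2)$. Since $Bz^*=c$, the difference $f_0(p')-f_0(p)$ equals the prescribed difference at every site.

It remains to remove one constant at each site. Let $\theta_j$ equal 1 on $[a_j,a_j+\eta/2]$ and fall linearly to 0 over a length $\eta/4$ on each side. The functions $\theta_j(t_1)\theta_i(t_2)$ have norm $8/\eta$, and their supports have disjoint interiors.

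For each site $(i,j)$, subtract $f_0(p)\,\theta_j(t_1)\theta_i(t_2)$ from $f_0$. The result interpolates the data. There are at most $2m$ sites and $\sqrt h=\eta$, so the minimality of $f$ gives
$$\|f\|_{\mathcal K}\le3\gamma\sqrt m+\sqrt{2m}\cdot2m\gamma\sqrt h\cdot\frac8\eta\le26\,\gamma m^{3/2}. \tag{10}$$

**Reading off the solution.** Define
$$z_j=\frac{f(a_j+h,\frac12)-f(a_j,\frac12)}{\sqrt h},\qquad w_{ij}=\frac{f(\frac12,l_{ij}+h)-f(\frac12,l_{ij})}{\sqrt h}.$$
The data at site $(i,0)$ give $\sum_{j:B_{ij}\neq0}w_{ij}=c_i$.

At a site with $j\ge1$, the quantity $0=f(p')-f(p)$ is a vertical increment of $f$ over $I_{ij}$, minus $B_{ij}$ times a horizontal increment over $[a_j,a_j+h]$. Move the first increment to the line $t_1=\frac12$ and the second to the line $t_2=\frac12$. Each move changes the increment by the integral of $\partial_1\partial_2f$ over a rectangle of area at most $h(n+1)\eta$. By the Cauchy–Schwarz inequality,
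$$|w_{ij}-B_{ij}z_j|\le2\sqrt{(n+1)\eta}\;\|f\|_{\mathcal K}.$$
Summing over the $m$ nonzero entries and using (10),
$$|z-z^*|\le\gamma\,|Bz-c|\le74\,\gamma^2m^3\sqrt\eta\le\varepsilon/2.$$

Finally, all design points have second coordinate at least $\frac12$, so
$$z_j=\frac{\sqrt h}2\sum_{p:\ p_1>a_j}\alpha_p,$$
where $p$ now runs over all design points. Thus $z$ is obtained from $\alpha$ by sorting and partial sums. An error $\varepsilon/2N$ in $\alpha$ changes $z$ by at most $\varepsilon/2$.

One sheet interpolation with $N\le4m$ points and $\log(1/h)=O(\log(m\gamma/\varepsilon))$ therefore solves $Bz=c$ to within $\varepsilon$. This proves the converse implication. ∎
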